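# Sharp Limits To (Machine) Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Kelly, and Malamud (2025) use the Limits-to-Learning Gap (LLG) to turn the out-of-sample error of a linear estimator into a lower bound on the population $R^2$. We determine the best bound of this kind. Our bound holds in finite samples, under heteroskedastic martingale noise, and with no condition on the predictable component. When that component is Gaussian, the bound is optimal up to constants among all valid procedures, for every matrix of signals. With $n$ observations on $P\ge n$ isotropic signals, the share of the true $R^2$ that can be certified is asymptotically $2\sqrt{n/P}-n/P$, whereas the LLG of a ridge regression certifies less than $2n/P$. We derive the optimal convergence rates and construct a confidence bound that attains the asymptotic power envelope.

**Keywords:** machine learning, predictability, limits to learning, heteroskedasticity, one-sided inference, random matrices

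## 1 Introduction

A poor forecast leaves open whether the target is unpredictable or merely hard to learn. Chen, Kelly, and Malamud (2025, henceforth CKM) show that data can partly separate these cases. Let $y=f+\varepsilon$, where the noise is i.i.d. with variance $\sigma^2$ and independent of $f$ and of the signals. Their main theorem states that, under three regularity conditions, a linear estimator with LLG $\widehat{\mathcal L}$ satisfies

$$\sigma^2\le\frac{MSE_{OOS}}{1+\widehat{\mathcal L}}+o_p(1),\qquad\text{so that}\qquad R_*^2\ge\frac{R^2_{OOS}+\widehat{\mathcal L}}{1+\widehat{\mathcal L}}-o_p(1).\tag{1}$$

Their confidence interval also requires Gaussian third and fourth moments. The bound is tight when $f=0$, but it leaves open how much can be certified when there is something to predict. We strengthen (1) in three ways.

First, we prove a finite-sample inequality that contains it and allows conditional heteroskedasticity (Theorem 1). As a consequence, (1) needs only a finite variance and the first of CKM's three conditions. It also survives the selection of one estimator from exponentially many on the same data (Theorem 2).

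Second, we identify the best possible bound for any signals and any Gaussian model of $f$. It is the value of a semidefinite program. A quadratic statistic approaches this value as fast as any valid procedure can, up to constants (Theorem 3).

Third, we solve the problem explicitly for $n$ observations on $P$ isotropic signals. If $T$ observations are used for training and $P\ge n$, the limiting certified shares of the true $R^2$ are

$$\underbrace{\text{at most }\ 2\,\frac TP-\Big(\frac TP\Big)^2}_{\text{bound (1), any positive ridge penalty}}\qquad\text{and}\qquad\underbrace{2\sqrt{\frac nP}-\frac nP}_{\text{our bound, which is optimal}}.\tag{2}$$

The optimal rate is $n^{-1/2}$ below the interpolation boundary $P=n$, $n^{-2/5}$ at it, and $n^{-2/7}$ above it (Theorem 4). For $P\ge n$, we also attain the exact power envelope with a bound that requires no knowledge of the variances, skewness, or kurtosis of the noise (Theorem 6).

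## 2 Literature Review

The closest work is CKM, and we know of no later sharpening of their theorem. Dicker (2014), Janson, Barber, and Candès (2017), Kong and Valiant (2018), and Verzelen and Gassiat (2018) study the estimation of explained variance when the regression function cannot be learned. Their positive results for dense models with $P>n$ use i.i.d. signals and information about the signal distribution. Janson et al. already weight the eigendirections of the Gram matrix by convex optimization. Like CKM, we require validity for arbitrary signals and arbitrary $f$, which permits only one-sided inference.

Nonnegative quadratic variance estimators are classical (Buckley, Eagleson, and Silverman, 1988). Fogarty (2018) rescales their diagonal to keep them conservative under heteroskedasticity, a device we borrow. Harshaw, Middleton, and Sävje (2021) and Yap (2026) optimize conservative variance estimators by convex programming. Without its penalty term, our dual program is constrained minimum trace factor analysis (Bentler, 1972; Shapiro, 1982). Our lower bounds use Gaussian least favorable priors (Lehmann and Stein, 1948), one-sided inference (Donoho, 1988), moduli of continuity (Donoho and Liu, 1991), and power envelopes (Elliott, Rothenberg, and Stock, 1996).

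Exponential bounds for quadratic forms are standard for Gaussian and sub-Gaussian noise (Laurent and Massart, 2000; Rudelson and Vershynin, 2013). Oliveira (2016) shows that four moments suffice for the lower tail of a sample covariance matrix. We prove a counterpart for a single shifted quadratic form, using characteristic functions as in small ball estimates (Rudelson and Vershynin, 2015). The conditioning step in our proof of Theorem 2 also appears in Li, Pan, and Zhou (2026, Lemma B.2).

## 3 Limits to Learning

### 3.1 Environment

We observe $y\in\mathbb R^n$ and $S\in\mathbb R^{n\times P}$, whose row $t$ contains the signals used to forecast $y_t$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X_+$ for the positive part of a symmetric matrix.

**Assumption 1.** *We have $y=f+\varepsilon$, and $(f,S)$ is measurable with respect to a $\sigma$-algebra $\mathcal G$. With $\mathcal F_t=\mathcal G\vee\sigma(\varepsilon_1,\dots,\varepsilon_t)$ and a constant $M$,*
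$$E[\varepsilon_t\mid\mathcal F_{t-1}]=0,\qquad E[\varepsilon_t^4\mid\mathcal G]\le M.$$

This covers CKM's noise, as well as GARCH noise that has bounded fourth moments and is independent of $(f,S)$. Let $d_t=E[\varepsilon_t^2\mid\mathcal F_{t-1}]$. In the *homoskedastic class* all $d_t$ are equal, and in the *heteroskedastic class* they are unrestricted. We call the noise *independent* if the $\varepsilon_t$ are independent given $\mathcal G$.

Fix weights $w_t\ge0$ that sum to one, and define
$$\bar\sigma^2=\sum_tw_td_t,\qquad E_w[y^2]=\sum_tw_ty_t^2,\qquad R_*^2=1-\frac{\bar\sigma^2}{E_w[y^2]}.$$
Under CKM's assumptions, with uniform out-of-sample weights, this differs from their $\tilde R_*^2$ by $O_p(T_{OOS}^{-1/2})$.

A statistic $U(y,S)$ is *valid* in a class if $\operatorname{Prob}(U\ge\bar\sigma^2\mid S)\ge1-\alpha$ under every law in that class. Then $1-U/E_w[y^2]$ is a lower confidence bound for $R_*^2$. We call $U$ *Gaussian-valid* if this coverage is required only for nonrandom $f$ and independent Gaussian noise in the class.

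Assumption 1 retains CKM's strict exogeneity, and some such restriction is needed. If $f_t$ could depend freely on past outcomes, we could always take $f_t=E[y_t\mid S,y_1,\dots,y_{t-1}]$. No valid bound could then certify more than this forecaster achieves. Signals that contain lagged values of $y$ fall outside both CKM's assumption and ours.

### 3.2 Quadratic Certificates

A *certificate* is a matrix $A\succeq0$, computed from $S$, that satisfies
$$\operatorname{tr}A\ge1\quad\text{(homoskedastic class)},\qquad A_{tt}\ge w_t\ \text{ for all }t\quad\text{(heteroskedastic class)}.\tag{3}$$
In either case, $\sum_tA_{tt}d_t\ge\bar\sigma^2$.

CKM's statistic is of this type. Let $n=T+T_{OOS}$, and let $\mathcal K\in\mathbb R^{T_{OOS}\times T}$, a function of $S$, map training outcomes to forecasts. Put $B=[-\mathcal K,\ I]$ and $A_{\mathcal K}=B'B/\operatorname{tr}(B'B)$. Since $\widehat{\mathcal L}=\operatorname{tr}(\mathcal K'\mathcal K)/T_{OOS}$,
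$$y'A_{\mathcal K}y=\frac{MSE_{OOS}}{1+\widehat{\mathcal L}},\qquad \mathcal H(\mathcal K):=\|A_{\mathcal K}\|_F^2=\frac{\operatorname{tr}\big((I+\mathcal K\mathcal K')^2\big)}{\big(\operatorname{tr}(I+\mathcal K\mathcal K')\big)^2}.$$

In general, $A_{\mathcal K}$ is a certificate only in the homoskedastic class. For example, let $f=0$ and $\mathcal H\to0$, and let the noise be Gaussian with variance one in sample and two out of sample. Then the $R^2$ bound in (1) equals $\widehat{\mathcal L}/(2+2\widehat{\mathcal L})+o_p(1)$, although nothing is predictable.

**Theorem 1 (Finite-Sample Bound).** *Under Assumption 1, for every $\mathcal G$-measurable $A\succeq0$ and every $x>0$,*
$$\operatorname{Prob}\Big(y'Ay<\sum_tA_{tt}d_t-6x\sqrt M\,\|A\|_F\ \Big|\ \mathcal G\Big)\le\begin{cases}x^{-2}&\text{in general,}\\ \sqrt2\,e^{-x^2}&\text{for independent noise.}\end{cases}$$

The second bound is sub-Gaussian even though only four moments exist. By a union bound, for certificates $A_1,\dots,A_J$, the statistic
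$$U=\min_{j\le J}\big\{y'A_jy+\rho\|A_j\|_F\big\}\tag{4}$$
is valid with $\rho=6\sqrt{MJ/\alpha}$. For independent noise, $\rho=6\sqrt{M\log(\sqrt2J/\alpha)}$ suffices.

For i.i.d. noise with kurtosis at most $\kappa$, the scale $M$ need not be known. With probability at least $1-\alpha$,
$$\sigma^2\Big(1-6\sqrt{\kappa\log(\sqrt2/\alpha)}\,\|A\|_F\Big)\le y'Ay.$$

Because Theorem 1 is uniform in $f$, large shocks can be absorbed into $f$. This removes the fourth moment from (1).

**Theorem 2 (LLG After Model Selection).** *Let the $\varepsilon_t$ be i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$, and independent of $(f,S)$. Let $\mathcal K_1,\dots,\mathcal K_J$ be linear estimators, where $J$ may grow with $n$. If $\log(2J)\max_j\mathcal H(\mathcal K_j)\to0$ in probability, then for every $\eta>0$,*
$$\operatorname{Prob}\Big(\min_{j\le J}\frac{MSE_{OOS}(\mathcal K_j)}{1+\widehat{\mathcal L}(\mathcal K_j)}<\sigma^2-\eta\Big)\to0.\tag{5}$$
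*For $J=1$ and $f=0$, the ratio then converges to $\sigma^2$ in probability. Conversely, for $J=1$, $f=0$, and Gaussian noise, (5) holds for all $\eta>0$ only if $\mathcal H(\mathcal K_1)\to0$ in probability.*

Since $\mathcal H(\mathcal K)\le2/T_{OOS}+2\operatorname{tr}((\mathcal K'\mathcal K)^2)/T_{OOS}^2$, CKM's first condition implies ours for $J=1$. Their two conditions on $f$ are not needed. If the norms $\|\mathcal K_j\|$ are uniformly bounded, we may take $\log J=o(T_{OOS})$.

### 3.3 The Best Possible Bound

Fix $S$ and one of the two classes. We compare valid statistics under a law $y\sim N(0,\Omega)$, where $\Omega\succ0$ depends on $S$. This law arises from Gaussian noise and a Gaussian prior on $f$, as in Bayesian ridge or kernel regression. It serves only to measure tightness, and validity does not depend on it. Let $\underline\omega=\lambda_{\min}(\Omega)$ and $\bar\omega=\max_t\Omega_{tt}$, and define
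$$\Gamma(\rho)=\min_{A\text{ a certificate}}\big\{\operatorname{tr}(A\Omega)+\rho\|A\|_F\big\},\qquad\Delta=\Gamma(\underline\omega)-\Gamma(0).$$
Let $A_\rho$ be a minimizer, and put $U_\rho=y'A_\rho y+\rho\|A_\rho\|_F$. Let $\mathcal D$ be the set of nonnegative constant vectors in the homoskedastic class, and $\mathbb R_+^n$ in the heteroskedastic class.

**Theorem 3 (Optimality for Arbitrary Signals).** *Suppose that $\alpha\le0.1$, $M\ge12\bar\omega^2$, and $y\sim N(0,\Omega)$.*

*(i) For $\rho\ge0$, we have $\Gamma(\rho)=\max\{w'd:\ d\in\mathcal D,\ \|(\operatorname{diag}(d)-\Omega)_+\|_F\le\rho\}$.*

*(ii) Every Gaussian-valid statistic $U$ satisfies*
$$\operatorname{Prob}\big(U\ge\Gamma(\rho)\big)\ge1-\alpha-\frac{\rho}{\sqrt8\,\underline\omega}\quad\text{for }0\le\rho\le\underline\omega,\qquad E\big[(U-\Gamma(0))_+\big]\ge\frac\Delta2.$$

*(iii) For every $\rho\ge\bar\omega$, we have $E|U_\rho-\Gamma(0)|\le4(\rho/\underline\omega)\Delta$. This includes $\rho=6\sqrt{M/\alpha}$, for which $U_\rho$ is valid.*

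Thus a valid bound falls below $\Gamma(0)$ with probability at most $\alpha$, and $\Delta$ is the order of its smallest possible expected excess. The constants depend only on $\alpha$ and $\sqrt M/\underline\omega$.

In the homoskedastic class, $\Gamma(0)=\lambda_{\min}(\Omega)$, and for $\rho>0$ the value $\Gamma(\rho)$ is the root $u$ of $\|(uI-\Omega)_+\|_F=\rho$.

If $\Omega$ is one of $J$ candidates and the noise is independent, (4) combines their certificates. Part (iii) then bounds the expected excess under every candidate at once, at the cost of a factor of order $\sqrt{\log(2J)}$.

### 3.4 Nonlinear Estimators

Theorem 2 covers estimators that use the outcomes to select features or penalties from a list. For independent noise, Theorem 1 also covers an arbitrary learner $\hat f$, including a neural network of any width. We add the training sample to $\mathcal G$ and apply the theorem to the out-of-sample residuals $(f-\hat f)+\varepsilon$. The certificate may then use features learned in training. The lower bound in Theorem 3(ii) applies to these procedures too.

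## 4 Implications for Complex Models

### 4.1 The Certifiable $R^2$

We now take the Gaussian prior under which ridge regression is Bayes optimal, with isotropic signals.

**Assumption 2.** *The entries of $S$ are i.i.d. $N(0,1)$, $f=S\beta$ with $\beta\sim N(0,bI/P)$, and $\varepsilon\sim N(0,\sigma^2I)$. Here $S,\beta,\varepsilon$ are independent, $b,\sigma^2>0$ are fixed, and $w_t=1/n$. Moreover, $\gamma_n=n/P\to\gamma\in(0,\infty)$, with $P=n$ if $\gamma=1$.*

Then $R_*^2\to b/(b+\sigma^2)$ in probability, and $\Omega=\sigma^2I+bK$ with $K=SS'/P$. Define
$$\theta_n=\sigma^2+b(1-\sqrt{\gamma_n})_+^2,\qquad r_n=\begin{cases}n^{-1/2},&\gamma>1,\\ n^{-2/5},&\gamma=1,\\ n^{-2/7},&\gamma<1.\end{cases}$$

Our certificate depends only on the signals. Fix any $\tau>0$, let $s$ solve $\|(sI-K)_+\|_F=\tau$, and set
$$A=\frac{(sI-K)_+}{\operatorname{tr}(sI-K)_+},\qquad V=\operatorname{diag}\big((nA_{tt})^{-1/2}\big),\qquad\tilde A=VAV.\tag{6}$$
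If some $A_{tt}=0$, an event of probability zero here, set $\tilde A=I/n$. The matrix $A$ loads on the directions in which the signals vary least. The rescaling makes every diagonal entry equal to $1/n$, so $\tilde A$ is a certificate in both classes.

**Theorem 4 (Sharp Limit and Rates).** *Let Assumption 2 hold, with $\alpha\le0.1$ and $M>12(\sigma^2+b)^2$.*

*(i) The statistic $U=y'\tilde Ay+6\sqrt{M/\alpha}\,\|\tilde A\|_F$ is valid in the heteroskedastic class. It satisfies $U=\theta_n+O_p(r_n)$ and*
$$1-\frac U{E_w[y^2]}=\frac b{b+\sigma^2}\Big(1-(1-\sqrt{\gamma_n})_+^2\Big)+O_p(r_n).$$
*The same holds if $\beta$ is any nonrandom vector with $\|\beta\|^2=b$.*

*(ii) There is a constant $c>0$ such that every sequence $U'$ that is Gaussian-valid in the homoskedastic class satisfies*
$$\liminf\operatorname{Prob}(U'>\theta_n)\ge1-\alpha,\qquad\liminf\operatorname{Prob}(U'\ge\theta_n+cr_n)\ge\tfrac12.$$

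Robustness to heteroskedasticity therefore costs nothing in the limit or in the rate. When $P\ge n$, every $f\in\mathbb R^n$ has the form $S\beta$. Part (ii) then holds even if coverage given $S$ is required only for correctly specified linear models.

For comparison, we evaluate (1) for ridge regression, the estimator CKM implement. The calculation uses standard ridge asymptotics (Hastie et al., 2022).

**Proposition 5.** *Let Assumption 2 hold, with $T/P\to\gamma_T>0$ and $T_{OOS}\to\infty$. For ridge regression with a fixed penalty $z>0$,*
$$\frac{MSE_{OOS}}{1+\widehat{\mathcal L}}\to\sigma^2+bq^2$$
*in probability, where $q\in(0,1)$ solves $(1-q)(q+z\gamma_T)=\gamma_Tq$. In particular, $q>(1-\gamma_T)_+$.*

Together with Theorem 4, this proves (2). At CKM's dimensions, $T=684$, $n=1104$, and $P=20000$, the two shares in (2) are about 7% and 41%. These are limiting values for isotropic signals, not estimates for their data.

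### 4.2 Asymptotic Normality and Efficiency

The constant 6 in Theorem 1 is conservative. For $P\ge n$, we can replace it by a normal critical value without estimating any nuisance parameter. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\theta=\lim\theta_n$, and define
$$\hat U=\frac{y'\tilde Ay}{1-\sqrt2\,z_\alpha\|\tilde A\|_F},$$
with $\hat U=\infty$ if the denominator is not positive.

**Theorem 6 (Efficient Confidence Bound).** *Let $S$ be as in Assumption 2, with $\gamma\le1$, and let $\alpha<1/2$.*

*(i) For any fixed $\underline d>0$ and $M$,*
$$\sup\operatorname{Prob}(\hat U<\bar\sigma^2\mid S)\le\alpha+o_p(1).$$
*The supremum is over all $f\in\mathbb R^n$ and all independent centered noise with $d_t\ge\underline d$ and $E[\varepsilon_t^4]\le M$.*

*(ii) Under Assumption 2,*
$$\operatorname{Prob}(\hat U<\sigma^2+bs\mid S)=\Phi\Big(\frac{b\tau}{\sqrt2\,\theta}-z_\alpha\Big)+o_p(1).\tag{7}$$

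*(iii) Let $U'$ be any statistic that has the coverage in (i) for i.i.d. Gaussian noise. Under Assumption 2, $\operatorname{Prob}(U'<\sigma^2+bs\mid S)$ is at most the right-hand side of (7).*

Each choice of $\tau$ thus attains the power envelope at one point. The choice $\tau=\sqrt2\,\theta z_\alpha/b$ places that point at the median.

## 5 Conclusion

The LLG bound belongs to a family of quadratic bounds that hold in finite samples for every predictable component. The best member of the family is optimal among all valid procedures. With many isotropic signals, it certifies a share of order $\sqrt{n/P}$ of the true $R^2$, compared with order $T/P$ for the LLG of a ridge regression.

Two limitations remain. Our optimality statements concern Gaussian $f$, and other procedures may do better when $f$ has special structure, such as sparsity. Our coverage statements require exogenous signals, so they do not settle the empirical predictability of market returns.

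## Appendix A Preliminaries

Throughout, $g$ is a standard Gaussian vector, and $c,C$ are positive constants. We use the following published results.

### A.1 Concentration and Central Limit Theorems

**(F1)** If $N$ is $L$-Lipschitz, then $Ee^{\zeta(N(g)-EN(g))}\le e^{\zeta^2L^2/2}$ for all real $\zeta$ (Boucheron et al., 2013, Theorem 5.5).

**(F2)** Martingale differences satisfy $\|\sum_tX_t\|_{L^4}^2\le3\sum_t\|X_t\|_{L^4}^2$ (Rio, 2009).

**(F3)** For $\Lambda\succeq0$, we have $|g'\Lambda g-\operatorname{tr}\Lambda|\le2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

**(F4)** If $O$ is Haar distributed on $SO(n)$ and $F$ is $L$-Lipschitz for $\|\cdot\|_F$, then $\operatorname{Prob}(F(O)\ge EF(O)+x)\le e^{-(n-2)x^2/(24L^2)}$ (Meckes, 2019, Theorem 5.17).

**(F5)** Let $X$ have independent centered coordinates with unit variance and uniformly bounded fourth moments. If $N$ is symmetric with zero diagonal and $\|N\|/\|N\|_F\to0$, then $X'NX/(\sqrt2\|N\|_F)$ is asymptotically standard normal (de Jong, 1987, Theorem 5.2).

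### A.2 Random Matrix Theory

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $K$ under Assumption 2.

**(F6)** Whenever $n/P\to\gamma$, we have $\|K\|\to(1+\sqrt\gamma)^2$, and the empirical spectral distribution converges to the Marchenko–Pastur law, both in probability. For $\gamma\le1$, this law has no atoms and has left edge $(1-\sqrt\gamma)^2$. For $\gamma<1$, its density vanishes like a square root at that edge. The limit $m(\zeta)$ of $n^{-1}\operatorname{tr}(K+\zeta I)^{-1}$ satisfies $m=1/(\zeta+1-\gamma+\gamma\zeta m)$ for $\zeta>0$ (Bai and Silverstein, 2010, Chapters 3 and 5).

**(F7)** Let $\gamma<1$ and $\eta>0$. With probability tending to one, each $\lambda_k$ with $k\le n/2$ is within $n^{-2/3+\eta}k^{-1/3}$ of the $(k-1)/n$ quantile of the Marchenko–Pastur law with ratio $\gamma_n$ (Bloemendal et al., 2014, Theorem 2.10).

**(F8)** If $P=n$ and $k\le n/2$, then $ck^2/n^2\le\lambda_k\le Ck^2/n^2$ with probability at least $1-Ce^{-ck^2}$ (Szarek, 1991).

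## Appendix B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Condition on $\mathcal G$, and rescale so that $M=1$.

*Martingale noise.* Let $v=Af/\sqrt{f'Af}$, with $v=0$ if $Af=0$. Completing the square gives
$$y'Ay\ge\varepsilon'A\varepsilon-(v'\varepsilon)^2,\qquad\|v\|^2\le\|A\|.\tag{B.1}$$
By (F2), $\|(v'\varepsilon)^2\|_{L^2}\le3\|A\|\le3\|A\|_F$. Next,
$$\varepsilon'A\varepsilon-\sum_tA_{tt}d_t=\underbrace{\sum_tA_{tt}(\varepsilon_t^2-d_t)}_{Z_1}+\underbrace{2\sum_t\varepsilon_t\sum_{i<t}A_{it}\varepsilon_i}_{Z_2}.$$
Both are sums of martingale differences. Hence $EZ_1^2\le\sum_tA_{tt}^2$. By Cauchy–Schwarz and (F2),
$$EZ_2^2\le12\sum_{i<t}A_{it}^2=6\sum_{i\ne t}A_{it}^2.$$
It follows that $\|Z_1+Z_2-(v'\varepsilon)^2\|_{L^2}\le(\sqrt7+3)\|A\|_F\le6\|A\|_F$. Markov's inequality gives the first bound.

*Independent noise.* Let $D=\operatorname{diag}(d)$, so that $0\preceq D\preceq I$. We show that, for all $\nu>0$,
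$$Ee^{-\nu y'Ay}\le\sqrt2\exp\big(-\nu\operatorname{tr}(AD)+9\nu^2\|A\|_F^2\big).\tag{B.2}$$
The second bound then follows from Markov's inequality with $\nu=x/(3\|A\|_F)$.

*Step 1: Characteristic functions.* Let $\varphi_t$ be the characteristic function of $\varepsilon_t$, and let $\varepsilon_t^*$ be an independent copy. We have $E(\varepsilon_t-\varepsilon_t^*)^4\le8$ and $\cos x\le1-x^2/2+x^4/24$. Therefore
$$|\varphi_t(u)|^2=E\cos\big(u(\varepsilon_t-\varepsilon_t^*)\big)\le1-(d_tu^2-u^4/3)_+\le\exp\big(-d_tu^2+\psi(u)^2\big),$$
where $\psi(u)=\min\{|u|,u^2/\sqrt3\}$. The function $\psi$ is 2-Lipschitz.

*Step 2: The case $\nu\|A\|\le1/16$.* Let $W=(2\nu A)^{1/2}$. Then $e^{-\nu y'Ay}=E_ge^{\mathrm i\,y'Wg}$, and $f$ contributes only a factor of modulus one. Apply $\psi$ coordinatewise. Step 1 and a Gaussian change of variables give
$$Ee^{-\nu y'Ay}\le E_g\exp\Big(-\tfrac12g'WDWg+\tfrac12\|\psi(Wg)\|^2\Big)=\det(I+WDW)^{-1/2}\,Ee^{N(g)^2/2},$$
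where $N(g)=\|\psi(W(I+WDW)^{-1/2}g)\|$.

The squared Lipschitz constant of $N$ is at most $8\nu\|A\|\le1/2$. Coordinate $t$ of the argument of $\psi$ is centered Gaussian with variance at most $2\nu A_{tt}$. Since $\psi(u)^2\le u^4/3$, we get $EN^2\le4\nu^2\|A\|_F^2$. With an independent $\zeta\sim N(0,1)$, (F1) yields
$$Ee^{N^2/2}=Ee^{\zeta N}\le Ee^{\zeta EN+\zeta^2/4}=\sqrt2\,e^{(EN)^2}\le\sqrt2\,e^{4\nu^2\|A\|_F^2}.$$
Finally, $\log(1+x)\ge x-x^2/2$ for $x\ge0$, so
$$\det(I+WDW)^{-1/2}\le\exp\big(-\nu\operatorname{tr}(AD)+\nu^2\|A\|_F^2\big).$$
This proves (B.2) in the present case, with 5 in place of 9.

*Step 3: General $A$.* Obtain $A^\circ$ from $A$ by capping its eigenvalues $a_i$ at $1/(16\nu)$. Then $y'Ay\ge y'A^\circ y$ and $\|A^\circ\|_F\le\|A\|_F$. Since $(a-h)_+\le a^2/(4h)$ for $h>0$,
$$\operatorname{tr}\big((A-A^\circ)D\big)\le\sum_i\Big(a_i-\frac1{16\nu}\Big)_+\le4\nu\|A\|_F^2.$$
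Applying Step 2 to $A^\circ$ proves (B.2). $\square$

**Proof of Theorem 2.** For $\ell>0$, let $p=\operatorname{Prob}(|\varepsilon_1|\le\ell)$. Let $\mu$ and $v$ be the mean and variance of $\varepsilon_1$ given $|\varepsilon_1|\le\ell$. Choose $\ell$ so large that $v>0$ and $pv\ge\sigma^2-\eta/3$.

Put $\xi_t=\mathbf 1\{|\varepsilon_t|\le\ell\}$, and let $\mathcal G$ be generated by $(f,S)$ and all pairs $(\xi_t,(1-\xi_t)\varepsilon_t)$. Given $\mathcal G$, the variables $\tilde\varepsilon_t=\xi_t(\varepsilon_t-\mu)$ are independent, centered, and bounded by $2\ell$, with variances $v\xi_t$. Moreover, $y-\tilde\varepsilon$ is $\mathcal G$-measurable.

Let $A=A_{\mathcal K_j}$, which has unit trace. Theorem 1 and Hoeffding's inequality show that, given $S$, the two inequalities
$$y'Ay\ge v\sum_tA_{tt}\xi_t-\eta/3,\qquad v\sum_tA_{tt}\xi_t\ge pv-\eta/3$$
both hold with probability at least $1-3e^{-c/\mathcal H(\mathcal K_j)}$. Here $c$ depends only on $\eta$ and the noise law. The conditional probability of the event in (5) is therefore at most $3J\exp(-c/\max_j\mathcal H(\mathcal K_j))$. This tends to zero in probability, and bounded convergence gives (5).

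Now let $J=1$, $f=0$, and $X=y'Ay/\sigma^2-1$. Then $X\ge-1$ and $EX=0$. So (5) for all $\eta$ implies $E|X|=2E(-X)_+\to0$, which is the claimed convergence.

For Gaussian noise, $E[X^2\mid S]=2\mathcal H$ and $E[X^4\mid S]\le60\mathcal H^2$. Hölder's inequality gives $E[|X|\mid S]\ge c\sqrt{\mathcal H}$, and the converse follows. $\square$

## Appendix C Proof of Theorem 3

*(i)* The objective is convex and coercive on the cone $A\succeq0$, and $A=2I$ is strictly feasible. Lagrangian duality for the constraints (3) gives, with the maximum attained,
$$\Gamma(\rho)=\max_{d\in\mathcal D}\Big\{w'd+\inf_{A\succeq0}\big[\operatorname{tr}(A(\Omega-D))+\rho\|A\|_F\big]\Big\},\qquad D=\operatorname{diag}(d).$$
Let $\Xi=(D-\Omega)_+$. For $A\succeq0$, we have $\operatorname{tr}(A(\Omega-D))\ge-\|A\|_F\|\Xi\|_F$, with equality for nonnegative multiples of $\Xi$. The infimum is thus zero if $\|\Xi\|_F\le\rho$, and $-\infty$ otherwise. This proves (i).

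From now on, $d$ is a maximizer. Since $D\preceq\Omega+\Xi$,
$$\max_td_t\le\bar\omega+\rho.\tag{C.1}$$

*(ii)* Let $Q$ be the law under which $\varepsilon\sim N(0,D)$ and $f\sim N(0,(\Omega-D)_+)$ are independent. For $\rho\le\underline\omega$, (C.1) gives $3d_t^2\le12\bar\omega^2\le M$. Averaging the coverage requirement over $f$ yields $Q(U\ge\Gamma(\rho))\ge1-\alpha$.

Under $Q$, we have $y\sim N(0,\Omega+\Xi)$. Let $\mu_i\ge0$ be the eigenvalues of $\Omega^{-1/2}\Xi\,\Omega^{-1/2}$. Then
$$\operatorname{KL}\big(N(0,\Omega+\Xi)\,\|\,N(0,\Omega)\big)=\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\tfrac14\sum_i\mu_i^2\le\frac{\rho^2}{4\underline\omega^2}.$$
By Pinsker's inequality, the total variation distance is at most $\rho/(\sqrt8\,\underline\omega)$. This proves the first claim. The second follows by taking $\rho=\underline\omega$, because $0.9-1/\sqrt8>1/2$.

*(iii)* Write $A=A_\rho$. Then
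$$\Gamma(\rho)=\operatorname{tr}(AD)+\operatorname{tr}\big(A(\Omega-D)_+\big)+\big[\rho\|A\|_F-\operatorname{tr}(A\Xi)\big].$$
The first term is at least $w'd=\Gamma(\rho)$. The other two are nonnegative, so they vanish. In particular, $A^{1/2}(\Omega-D)_+A^{1/2}=0$. For $\rho\ge\bar\omega$, (C.1) now gives
$$0\preceq A^{1/2}\Omega A^{1/2}\preceq A^{1/2}DA^{1/2}\preceq2\rho A.$$
The standard deviation of $U_\rho$ is therefore $\sqrt2\|A^{1/2}\Omega A^{1/2}\|_F\le2\sqrt2\,\rho\|A\|_F$.

Also, $EU_\rho=\Gamma(\rho)$, and $\rho\|A\|_F\le\Gamma(\rho)-\Gamma(0)$ because $\operatorname{tr}(A\Omega)\ge\Gamma(0)$. Hence
$$E|U_\rho-\Gamma(0)|\le(1+2\sqrt2)\big(\Gamma(\rho)-\Gamma(0)\big).$$
As a minimum of affine functions, $\Gamma$ is concave. Since $\rho\ge\underline\omega$, we have $\Gamma(\rho)-\Gamma(0)\le(\rho/\underline\omega)\Delta$. $\square$

## Appendix D Proofs of Theorem 4 and Proposition 5

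### D.1 Properties of the Certificate

Let $A$ be as in (6), and put $a=\|A\|_F$ and $\delta=s-\lambda_1$. We have $a=\tau/\operatorname{tr}(sI-K)_+$ and $\tau^2\le\delta\operatorname{tr}(sI-K)_+$. It follows that
$$\frac{\|A\|}a=\frac\delta\tau,\qquad(\operatorname{rank}A)^{-1/2}\le a\le\frac\delta\tau,\qquad\operatorname{tr}(AK)=s-\tau a.\tag{D.1}$$

**Lemma D.1.** *With probability tending to one, $cr_n\le\delta\le Cr_n$. Moreover, $\lambda_1=(1-\sqrt{\gamma_n})_+^2+o_p(r_n)$. If $\gamma\le1$, then $na^2\to\infty$ in probability.*

**Proof.** For every $k$,
$$\min\{\lambda_k-\lambda_1,\ \tau/\sqrt k\}\le\delta\le\lambda_k-\lambda_1+\tau/\sqrt k.\tag{D.2}$$
The upper bound holds because $\tau^2\ge k(s-\lambda_k)_+^2$. For the lower bound, either $s>\lambda_k$ or $\tau^2\le k\delta^2$. We apply (D.2) in each regime.

- If $\gamma>1$, then $\lambda_1=\lambda_{n-P}=0$, so $\tau/\sqrt n\le\delta\le\tau/\sqrt{n-P}$.
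- If $P=n$, (F8) gives $\lambda_1\le\lambda_{\lceil\sqrt n\rceil}=O_p(1/n)$. For $k=\lceil n^{4/5}\rceil$, both $\lambda_k$ and $k^{-1/2}$ are of order $n^{-2/5}$.
- If $\gamma<1$, (F7) gives $\lambda_1=(1-\sqrt{\gamma_n})^2+O_p(n^{-1/2})$. For $k=\lceil n^{4/7}\rceil$, (F6) and (F7) give $\lambda_k-\lambda_1\asymp(k/n)^{2/3}\asymp k^{-1/2}\asymp n^{-2/7}$.

Finally, for $\gamma\le1$, the threshold $s$ converges to the left edge of a law with no atoms. Thus $\operatorname{rank}A=o_p(n)$, and (D.1) gives $na^2\to\infty$. $\square$

**Lemma D.2.** *We have*
$$\|V-I\|=o_p(1),\qquad\|\tilde A-A\|_F=o_p(a),\qquad\|\tilde A\|=o_p(a),\qquad\operatorname{tr}(\tilde AK)=s-\tau a+o_p(a).$$

**Proof.** By rotation invariance, we may write $A=O\Lambda O'$, where $\Lambda$ is diagonal with unit trace and $O$ is Haar distributed on $SO(n)$, independently of the eigenvalues of $K$. Given these eigenvalues, $A_{tt}$ has the law of $g'\Lambda g/\|g\|^2$.

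Apply (F3) with $x=2\log n$ to the numerator and the denominator, and take a union bound over $t$. Since $n^{-1/2}\le a=O_p(r_n)$, we obtain $\max_t|nA_{tt}-1|=O_p(a\log n)$. Hence $\|V-I\|=O_p(a\log n)=o_p(1)$. The second and third claims follow from this and (D.1).

For the last claim, let $K_0=K-\lambda_1I\succeq0$. The quantities
$$\sqrt{\operatorname{tr}(\tilde AK_0)}=\|K_0^{1/2}VA^{1/2}\|_F\qquad\text{and}\qquad\sqrt{\operatorname{tr}(AK_0)}=\|K_0^{1/2}A^{1/2}\|_F\le\sqrt\delta$$
differ by at most $\|K\|^{1/2}\|V-I\|$. Both $A$ and $\tilde A$ have unit trace, so
$$\operatorname{tr}(\tilde AK)-\operatorname{tr}(AK)=O_p\big(\sqrt\delta\,a\log n+a^2\log^2n\big)=o_p(a).\qquad\square$$

### D.2 Proof of Theorem 4

*(i)* Validity follows from Theorem 1. Given $S$, the statistic $y'\tilde Ay$ has mean $\sigma^2+b\operatorname{tr}(\tilde AK)$ and standard deviation at most $\sqrt2\|\Omega\|\|\tilde A\|_F$. By (D.1) and Lemmas D.1 and D.2, the mean is $\theta_n+O_p(r_n)$ and $\|\tilde A\|_F=O_p(r_n)$. Thus $U=\theta_n+O_p(r_n)$.

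Given $\beta$, the $y_t$ are i.i.d. $N(0,\sigma^2+\|\beta\|^2)$. Hence $E_w[y^2]=\sigma^2+b+O_p(n^{-1/2})$, which gives the expansion of the $R^2$ bound.

For nonrandom $\beta$, the law of $(K,y)$ depends on $\beta$ only through its norm. We can therefore generate it by multiplying a Gaussian $\beta$ by $\sqrt b/\|\beta\|=1+O_p(n^{-1/2})$. This changes $\|\tilde A^{1/2}y\|$ and $\|y\|/\sqrt n$ by $O_p(n^{-1/2})$, so both expansions persist.

*(ii)* We have $\underline\omega\ge\sigma^2$. By (F3), $\bar\omega\to\sigma^2+b$ in probability. So Theorem 3 applies with probability tending to one. In the homoskedastic class, $\Gamma(\rho)=\sigma^2+bs$, where $s$ is computed with $\tau=\rho/b$. For fixed $\rho\in(0,\sigma^2]$, Lemma D.1 provides $c_\rho>0$ such that $\Gamma(\rho)\ge\theta_n+c_\rho r_n$ with probability tending to one. Therefore
$$\liminf\operatorname{Prob}(U'\ge\theta_n+c_\rho r_n)\ge1-\alpha-\frac\rho{\sqrt8\,\sigma^2}.$$
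Letting $\rho\downarrow0$ gives the first claim, and $\rho=\sigma^2$ gives the second. $\square$

### D.3 Proof of Proposition 5

Let $S_0$ and $S_1$ be the in-sample and out-of-sample rows of $S$. Put $G=S_0S_0'/P$ and $\hat\Psi_{OOS}=S_1'S_1/T_{OOS}$. Ridge regression has $\mathcal K=S_1W$, where
$$W=(zI+S_0'S_0/T)^{-1}S_0'/T=P^{-1}S_0'(G+\zeta_nI)^{-1},\qquad\zeta_n=zT/P\to\zeta=z\gamma_T.$$
Given $S$, the mean of $y'A_{\mathcal K}y$ is $\sigma^2+b\mathcal B/(1+\widehat{\mathcal L})$, with
$$\widehat{\mathcal L}=\operatorname{tr}(\hat\Psi_{OOS}WW'),\qquad\mathcal B=P^{-1}\operatorname{tr}\big(\hat\Psi_{OOS}(I-WS_0)^2\big).$$
Its variance is at most $2\|\Omega\|^2\mathcal H(\mathcal K)$. This vanishes because $\mathcal H(\mathcal K)\le(1+\|\mathcal K\|^2)/T_{OOS}$ and $\|\mathcal K\|\le\|K\|/\zeta_n$.

For $N\succeq0$ independent of $S_1$, the variable $\operatorname{tr}(\hat\Psi_{OOS}N)$ has conditional mean $\operatorname{tr}N$ and variance at most $2(\operatorname{tr}N)^2/T_{OOS}$. We may thus replace $\hat\Psi_{OOS}$ by $I$. Apply (F6) to $G$, and let $q(\zeta)=1-\gamma_T+\gamma_T\zeta m(\zeta)$. With a dot denoting the derivative in $\zeta$,
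$$\widehat{\mathcal L}\to\gamma_T(m+\zeta\dot m)=\dot q,\qquad\mathcal B\to1-\gamma_T-\gamma_T\zeta^2\dot m=q-\zeta\dot q.$$

Since $q=\lim P^{-1}\zeta\operatorname{tr}(S_0'S_0/P+\zeta I)^{-1}$, we have $q\in(0,1)$. The equation $m=1/(\zeta+q)$ gives $\zeta+q=\gamma_Tq/(1-q)$. This is the stated equation, and it implies $1-q<\gamma_T$.

Differentiating it gives $1+\dot q=\gamma_T\dot q/(1-q)^2$, and hence $(\zeta+q)\dot q=q(1-q)(1+\dot q)$. Therefore
$$q-\zeta\dot q=q(1+\dot q)-(\zeta+q)\dot q=q^2(1+\dot q),$$
so $\mathcal B/(1+\widehat{\mathcal L})\to q^2$. $\square$

## Appendix E Proof of Theorem 6

The next lemma shows that only the average of the noise variances is needed to bound the fluctuations of $y'\tilde Ay$.

**Lemma E.1.** *Let $\gamma\le1$. Uniformly over $d\in[0,1]^n$, with $D=\operatorname{diag}(d)$ and $\bar d=n^{-1}\sum_td_t$,*
$$\|D^{1/2}\tilde AD^{1/2}\|_F\le(\bar d+o_p(1))\,a.$$

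**Proof.** Condition on the eigenvalues, and write $A=O\Lambda O'$ as before. Let $D_0=D-\bar dI$, so that $\operatorname{tr}D_0=0$ and $\|D_0\|\le1$. Define $F_d(O)=\|\Lambda^{1/2}O'D_0O\Lambda^{1/2}\|_F$. Then
$$\|D^{1/2}\tilde AD^{1/2}\|_F\le\|V\|^2\|A^{1/2}DA^{1/2}\|_F\le\|V\|^2\big(\bar d\,a+F_d(O)\big).$$
By Lemma D.2, it suffices to show that $\sup_dF_d(O)=o_p(a)$.

The columns $o_i$ of $O$ satisfy
$$E(o_i'D_0o_i)^2=\frac{2\|D_0\|_F^2}{n(n+2)},\qquad E(o_i'D_0o_j)^2\le\frac1{n-1}\quad(i\ne j).$$
Hence $EF_d^2\le2(\operatorname{tr}\Lambda)^2/n=2/n$, which is $o_p(a^2)$ by Lemma D.1.

The function $F_d$ is $2\|A\|$-Lipschitz in $O$. It is convex in $d$, so its supremum is attained on $\{0,1\}^n$. By (F4) and (D.1), for every $\eta>0$,
$$\operatorname{Prob}\Big(\sup_dF_d>\sqrt{2/n}+\eta a\Big)\le2^n\exp\Big(-\frac{(n-2)\eta^2\tau^2}{96\,\delta^2}\Big).$$
The right-hand side vanishes in probability because $\delta\to0$. $\square$

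**Proof of Theorem 6.** By the subsequence characterization of convergence in probability, it suffices to argue along deterministic sequences of signals for which $\|K\|$ is bounded and Lemmas D.1, D.2, and E.1 hold with $o$ in place of $o_p$.

*(i)* Take any sequence of vectors $f$ and admissible noise laws. Apply (B.1) to $\tilde A$. The subtracted term has mean at most $\sqrt M\|\tilde A\|=o(a)$. The diagonal part of $\varepsilon'\tilde A\varepsilon$ is $n^{-1}\sum_t\varepsilon_t^2=\bar\sigma^2+O_p(n^{-1/2})$, and $n^{-1/2}=o(a)$. Hence
$$y'\tilde Ay\ge\bar\sigma^2+X'NX+o_p(a),\qquad X=D^{-1/2}\varepsilon,\qquad N=D^{1/2}(\tilde A-I/n)D^{1/2}.$$
The matrix $N$ has zero diagonal, and $\|N\|=o(a)$. By Lemma E.1 applied to $d/\sqrt M$,
$$(\underline d+o(1))\,a\le\|N\|_F\le(\bar\sigma^2+o(1))\,a.$$
By (F5), $Z=X'NX/(\sqrt2\|N\|_F)$ is asymptotically standard normal.

The event $\hat U<\bar\sigma^2$ is the event $y'\tilde Ay<\bar\sigma^2-\sqrt2z_\alpha\bar\sigma^2\|\tilde A\|_F$. Since $z_\alpha>0$, it implies $Z<-z_\alpha+o_p(1)$. Its probability is therefore at most $\alpha+o(1)$. The sequence was arbitrary, so the bound is uniform.

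*(ii)* Let $u=\sigma^2+bs$, so that $u\to\theta$. Given $S$, the statistic $y'\tilde Ay$ has the law of $g'Wg$ with $W=\Omega^{1/2}\tilde A\,\Omega^{1/2}$. The matrix $\Omega$ commutes with $A$, and its eigenvalues on the range of $A$ lie in $[u-b\delta,u]$. Lemma D.2 thus gives
$$\operatorname{tr}W=u-b\tau a+o(a),\qquad\|W\|_F=(\theta+o(1))\,a,\qquad\|W\|=o(a).$$
By the Lyapunov central limit theorem, $Z=(g'Wg-\operatorname{tr}W)/(\sqrt2\|W\|_F)$ is asymptotically standard normal. The event $\hat U<u$ is the event $Z<b\tau/(\sqrt2\theta)-z_\alpha+o(1)$. This proves (7).

*(iii)* Let $Q$ be the law under which $\varepsilon\sim N(0,uI)$ and $f\sim N(0,(\Omega-uI)_+)$ are independent. The assumed coverage gives $Q(U'<u)\le\alpha+o(1)$.

Under $Q$, the covariance of $y$ is obtained from $\Omega$ by raising each eigenvalue $\omega_i<u$ to $u$. For these indices, put $\mu_i=u/\omega_i-1$. Then $\max_i\mu_i\to0$ and $\sum_i\mu_i^2\to2v^2$, where $v=b\tau/(\sqrt2\theta)$. The log likelihood ratio of $N(0,\Omega)$ to the law of $y$ under $Q$ is distributed as
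$$\tfrac12\sum_i\big(\log(1+\mu_i)-\mu_ig_i^2\big)\ \text{ under }Q,\qquad\tfrac12\sum_i\Big(\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}g_i^2\Big)\ \text{ under }N(0,\Omega).$$
By the Lyapunov theorem, these converge to $N(-v^2/2,v^2)$ and $N(v^2/2,v^2)$, respectively. By the Neyman–Pearson lemma, an event of $Q$-probability at most $\alpha+o(1)$ has probability at most $\Phi(v-z_\alpha)+o(1)$ under $N(0,\Omega)$. Applying this to $\{U'<u\}$ proves (iii). $\square$
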